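# A Short Exchange Proof of the Bounds for Non-Submodular Maximization via the Greedy Algorithm with Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two worst case bounds of Biggs, McMahon, Baldoni, and Stilwell for the greedy algorithm with a normalized, monotone objective function and a simple partition matroid constraint. The proof turns an optimal solution into the greedy solution one agent at a time. One estimate controls the loss at each exchange, and it serves for both complete and limited information. The argument needs no separate treatment of agents on which the two solutions agree, and it evaluates the objective function only on feasible sets. An example shows that the limited information bound cannot be improved in general.

## I. INTRODUCTION

Optimal joint planning for a team of agents is intractable in general. The *greedy algorithm* avoids this difficulty by letting the agents plan in turn, each responding to the earlier plans it has received. In practice the objective function may fail to be submodular, each agent may solve its own problem only approximately, and messages may be lost. We seek a simple explanation of why the algorithm retains an approximation guarantee when all three occur together.

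The greedy algorithm is optimal for modular functions on a matroid [1]. For normalized, monotone, submodular functions it attains $1/2$ of the optimum [2], and $1/(1+\alpha_c)$ when the total curvature is $\alpha_c$ [3]. Approximate planning steps are treated in [4], and non-submodular functions in [5]. Limited information is studied in [6] and [7]. The latter proves the ratio $1/(1+k^*(G))$ for submodular functions, where $k^*(G)$ is the fractional clique cover number of the communication graph. Biggs, McMahon, Baldoni, and Stilwell [8] combine these effects in two bounds, one for complete information and one for limited information.

**Contributions:** Our main contribution is a simpler proof of both bounds of [8], which appear with unchanged constants as Theorems 1 and 2. The whole argument consists of (7)–(9) in Appendices A and B and uses only the definitions. It also proves slightly more, since it requires the hypotheses only on feasible sets. As a supplement, not used in the proof, Theorem 3 shows that the constant in Theorem 2 is sharp for a range of parameters.

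The nearest earlier proofs are those of [8] and of Karaca, Tihanyi, and Kamgarpour [9, Theorem 2]. The latter obtain the ratio of Theorem 1 for exact greedy steps on a general matroid. Both works compare the greedy solution $x$ with an optimal solution $x^*$ through the generally infeasible set $x\cup x^*$. They expand its value in two orders, estimate the two sums, and recombine them. On this route, agents with $x_i=x_i^*$ must be split off, because curvature says nothing about adding an element that is already present. This split is carried out in [9]. It is omitted in [8], whose inequality (37) consequently fails for a single agent with a single plan of positive value, although the theorems are correct. Our proof removes the union, the two expansions, their recombination, and the split. We know of no proof of Theorem 2 other than that of [8].

The ingredients we use have earlier sources. Moving from an optimal solution to the algorithm's solution one coordinate at a time is the device of Buchbinder, Feldman, Naor, and Schwartz [10]. It is standard for $k$-submodular functions [11], [12], for which greedy bounds involving curvature and weak submodularity are given in [13]. Our observation is that one such exchange accounts simultaneously for both curvatures, approximate planning, and missing information. The clique estimate (9) is due to Grimsman, Ali, Hespanha, and Marden [7], with the factor $1-\beta$ added in [8]. We prove it in full and claim no novelty for it.

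**Paper Overview:** Section II describes the planning problem, and Section III the assumptions on the objective function. The bounds are stated in Section IV and the worst case example in Section V. Section VI concludes. The appendices contain all proofs.

## II. MATHEMATICAL PRELIMINARIES

Let $\mathcal A=\{1,\dots,N\}$ be the set of agents. Agent $i$ has a finite nonempty set $\mathcal X_i$ of plans, and these sets partition the ground set $\mathcal V$. The feasible sets form the simple partition matroid

$$\mathcal I=\{\mathcal S\subseteq\mathcal V:\ |\mathcal S\cap\mathcal X_i|\le 1\text{ for all }i\in\mathcal A\}.$$

A *joint plan* is a set $x=\{x_1,\dots,x_N\}$ with $x_i\in\mathcal X_i$. For $c\subseteq\mathcal A$ we write $x_c=\{x_i:i\in c\}$. We also write $x_{i:j}=\{x_i,\dots,x_j\}$, which is empty if $i>j$.

Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ be the objective function and let $x^*$ be a joint plan maximizing $f$. We assume $f(x^*)>0$, so that approximation ratios are defined.

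**Definition 1 (Marginal Reward).** For $v\in\mathcal V$ and $\mathcal S\subseteq\mathcal V$, let $\Delta(v|\mathcal S)=f(\mathcal S\cup\{v\})-f(\mathcal S)$.

Agent $i$ receives the plans of a set $\mathcal N_i\subseteq\{1,\dots,i-1\}$ of earlier agents. Information is *complete* if $\mathcal N_i=\{1,\dots,i-1\}$ for every $i$.

**Definition 2 (Greedy Solution).** For $\eta\ge1$, a joint plan $x$ is an *$\eta$-optimal greedy solution* if

$$\Delta(v|x_{\mathcal N_i})\le\eta\,\Delta(x_i|x_{\mathcal N_i})\qquad\text{for all }i\in\mathcal A,\ v\in\mathcal X_i. \tag{1}$$

The *communication graph* $G$ has vertex set $\mathcal A$, and agents $j<i$ are adjacent when $j\in\mathcal N_i$. A *clique* is a set of pairwise adjacent agents.

**Definition 3 (Fractional Clique Cover Number).** The number $k^*(G)$ is the minimum of $\sum_c y_c$ over weights $y_c\ge0$ on the cliques of $G$ such that $\sum_{c\ni i}y_c\ge1$ for every agent $i$.

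## III. PROPERTIES OF THE OBJECTIVE FUNCTION

Throughout, $f$ is *normalized*, meaning $f(\emptyset)=0$, and *monotone*, meaning that all marginal rewards are nonnegative. Two parameters limit how far a marginal reward can fall or rise as other plans are added.

**Definition 4 (Curvatures [14, Definition 2]).** The *generalized curvature* $\alpha$ and the *inverse generalized curvature* $\beta$ are the smallest numbers in $[0,1]$ such that

$$\Delta(v|\mathcal Q)\ge(1-\alpha)\,\Delta(v|\mathcal S), \tag{2}$$

$$(1-\beta)\,\Delta(v|\mathcal Q)\le\Delta(v|\mathcal S) \tag{3}$$

whenever $\mathcal S\subseteq\mathcal Q\subseteq\mathcal V$ and $v\in\mathcal V\setminus\mathcal Q$.

These are Definitions 4 and 5 of [8], written for nested sets. Submodularity is the case $\beta=0$.

## IV. BOUNDS FOR THE GREEDY ALGORITHM

### A. Suboptimality with Complete Information

**Theorem 1** ([8, Theorem 1]). *Let $f$ be normalized and monotone, with curvatures $\alpha$ and $\beta$. If information is complete, every $\eta$-optimal greedy solution $x$ satisfies*

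$$\frac{f(x)}{f(x^*)}\ge\frac{1-\beta}{\eta+(1-\beta)\alpha}. \tag{4}$$

Appendix A contains the proof. The idea is to start from $x^*$ and let the agents switch to their greedy plans in planning order. When agent $i$ switches, every plan it received is already in place. Thus the reward it gives up and the reward it gains can both be compared with the marginal reward it computed when planning.

### B. Suboptimality with Limited Information

**Theorem 2** ([8, Theorem 2]). *Let $f$ be normalized and monotone, with curvatures $\alpha$ and $\beta$. For any communication graph $G$, every $\eta$-optimal greedy solution $x$ satisfies*

$$\frac{f(x)}{f(x^*)}\ge\frac{(1-\beta)^2}{(1-\beta)^2+(\alpha+\eta-1+\beta-\alpha\beta)\,k^*(G)}. \tag{5}$$

Appendix B contains the proof.

Every set in the two proofs has at most one plan per agent. Both theorems therefore remain true if $f$ is defined, normalized, and monotone only on $\mathcal I$, and (2) and (3) are required only when $\mathcal Q\cup\{v\}\in\mathcal I$. This restriction cannot increase $\alpha$ or $\beta$. For simple partition matroids, it removes the dependence of curvature bounds on infeasible sets that is discussed in [15].

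## V. A WORST CASE OBJECTIVE FUNCTION

The proof of Theorem 2 applies (3) twice, which produces the square in (5). The authors of [8] suggest that a tighter bound may hold, since (5) does not reduce to (4) when $k^*(G)=1$. The following instance shows that the second factor $1-\beta$ cannot be dropped.

Fix $\beta\in[0,1)$, $\eta\ge1$, and integers $k,n\ge2$. The agents plan in this order:

1. $2n$ agents with one plan each, namely $a_1,\dots,a_n,b_1,\dots,b_n$;
2. agents $(j,t)$ for $1\le j\le k$ and $1\le t\le n$, in lexicographic order, each with two plans $u_{jt}$ and $w_{jt}$;
3. one agent with the single plan $z$.

Group $j$ contains the agents $(j,1),\dots,(j,n)$. Group 1 also contains the owners of $a_1,\dots,a_n,z$, and group 2 also contains the owners of $b_1,\dots,b_n$. Each agent receives all earlier plans of its own group. In addition, $(1,t)$ receives $b_t$, and for $j\ge2$ agent $(j,t)$ receives $a_t,b_1,\dots,b_n$.

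Given $\mathcal S\subseteq\mathcal V$, let $p$, $q$, and $m$ count its plans of types $a$, $b$, and $w$, respectively. Let

$$\mathcal T=\{t\in\{1,\dots,n\}:\ z\in\mathcal S\text{ or }u_{jt}\in\mathcal S\text{ for some }j\}.$$

Put $\chi=1$ if exactly one of $p,q$ equals 1 and the index of the lone plan of that type lies in $\mathcal T$. Otherwise put $\chi=0$. Define

$$f(\mathcal S)=(1-\beta)|\mathcal T|+\beta\chi+2\min(p,2)+2\min(q,2)+\eta\,\frac{m-\beta\min(m,1)}{1-\beta}. \tag{6}$$

**Theorem 3 (Sharpness).** *The function (6) is normalized and monotone, with generalized curvature $1$ and inverse generalized curvature $\beta$. The communication graph has $k^*(G)=k$. There is an $\eta$-optimal greedy solution whose ratio $f(x)/f(x^*)$ tends to the right side of (5) as $n\to\infty$.*

Appendix C contains the proof. We make no sharpness claim for $\alpha<1$ or for non-integer $k^*(G)$.

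## VI. CONCLUSIONS

Both bounds of [8] follow from exchanging optimal plans for greedy plans in planning order. The total loss is at most a fixed multiple of the sum of the marginal rewards computed by the agents. That sum equals $f(x)$ under complete information and is at most $k^*(G)f(x)/(1-\beta)$ in general. The resulting limited information bound is best possible when $\alpha=1$ and $k^*(G)$ is an integer greater than one.

## APPENDIX A. PROOF OF THEOREM 1

Both (4) and (5) have right side zero if $\beta=1$, so in Appendices A and B we take $\beta<1$. Write

$$d_i=\Delta(x_i|x_{\mathcal N_i})\ge0,\qquad \lambda=\frac{\eta}{1-\beta}-(1-\alpha)\ge0.$$

*Proof.* For now let the sets $\mathcal N_i$ be arbitrary. The joint plans $h^i=x_{1:i}\cup x^*_{i+1:N}$ lead from $h^0=x^*$ to $h^N=x$. The plans $h^{i-1}$ and $h^i$ arise by adding $x_i^*$ and $x_i$, respectively, to the same set $\mathcal R=x_{1:i-1}\cup x^*_{i+1:N}$. This set contains $x_{\mathcal N_i}$ and no plan of agent $i$. Hence

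$$
\begin{aligned}
f(h^{i-1})-f(h^i)&=\Delta(x_i^*|\mathcal R)-\Delta(x_i|\mathcal R)\\
&\le\frac{\Delta(x_i^*|x_{\mathcal N_i})}{1-\beta}-(1-\alpha)d_i\ \le\ \lambda d_i,
\end{aligned}\tag{7}
$$

where the first inequality is by (3) and (2), and the second is by (1). Summing over $i$ gives

$$f(x^*)\le f(x)+\lambda\sum_{i\in\mathcal A}d_i. \tag{8}$$

Under complete information, $d_i=f(x_{1:i})-f(x_{1:i-1})$, so $\sum_i d_i=f(x)$. Since $1+\lambda=\alpha+\eta/(1-\beta)$, inequality (8) is then (4). ∎

## APPENDIX B. PROOF OF THEOREM 2

*Proof.* If agent $i$ belongs to a clique $c$, all earlier members of $c$ lie in $\mathcal N_i$. By (3), telescoping, and monotonicity,

$$(1-\beta)\sum_{i\in c}d_i\le\sum_{i\in c}\Delta\big(x_i\,\big|\,x_{c\cap\{1,\dots,i-1\}}\big)=f(x_c)\le f(x). \tag{9}$$

Add these inequalities with optimal weights $y_c$ from Definition 3. Each $d_i\ge0$ receives total weight at least 1, so $(1-\beta)\sum_i d_i\le k^*(G)f(x)$. Now (8) gives

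$$f(x^*)\le\Big(1+\frac{\lambda\,k^*(G)}{1-\beta}\Big)f(x),$$

which is (5) because $(1-\beta)\lambda=\alpha+\eta-1+\beta-\alpha\beta$. ∎

## APPENDIX C. PROOF OF THEOREM 3

*Proof.* The $k$ groups are cliques covering all agents, so $k^*(G)\le k$. No clique contains two of the agents $(1,1),\dots,(k,1)$, so $k^*(G)\ge k$.

Clearly $f(\emptyset)=0$. We check monotonicity and (3) for each type of plan added to a set $\mathcal S$ not containing it.

- **Type $w$.** The marginal reward is $\eta$ if $m=0$ and $\eta/(1-\beta)$ otherwise. Thus (3) holds, and it fails for every smaller value of $\beta$.
- **Types $a$ and $b$.** For type $a$, the marginal reward lies in $[2-\beta,2+\beta]$ while $p\le1$, and it is zero once $p\ge2$. Since $(1-\beta)(2+\beta)\le2-\beta$, (3) holds. Type $b$ is symmetric.
- **Types $u$ and $z$.** Suppose the plan adds $r$ indices to $\mathcal T$. Then $\chi$ does not decrease, and it is unchanged if $r=0$. The marginal reward therefore lies in $[(1-\beta)r,\,r]$. Since $r$ cannot increase as $\mathcal S$ grows, (3) holds.

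Hence $f$ is monotone with inverse generalized curvature $\beta$. Also $\Delta(u_{11}|\{z\})=0<\Delta(u_{11}|\emptyset)$, so $\alpha=1$.

Let $x$ be the joint plan in which every agent $(j,t)$ chooses $u_{jt}$. The set of plans received by this agent has $\mathcal T=\{1,\dots,t-1\}$, $m=0$, and $\{p,q\}=\{1,n\}$, and its lone plan has index $t$. The marginal rewards of $u_{jt}$ and $w_{jt}$ are therefore $(1-\beta)+\beta=1$ and $\eta$. Thus $x$ satisfies (1), and $f(x)=(1-\beta)n+8$.

Replacing every $u_{jt}$ by $w_{jt}$ leaves $\mathcal T$ unchanged because $z$ is present. It therefore raises the value by $\eta(kn-\beta)/(1-\beta)$. Consequently

$$\frac{f(x)}{f(x^*)}\le\frac{(1-\beta)n+8}{(1-\beta)n+8+\eta(kn-\beta)/(1-\beta)}\ \longrightarrow\ \frac{(1-\beta)^2}{(1-\beta)^2+\eta k}.$$

The limit is the right side of (5) at $\alpha=1$, and Theorem 2 supplies the matching lower bound. ∎

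## REFERENCES

[1] J. Edmonds, "Matroids and the greedy algorithm," *Mathematical Programming*, vol. 1, pp. 127–136, 1971.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," in *Polyhedral Combinatorics*, pp. 73–87, Springer, 1978.

[3] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, no. 3, pp. 251–274, 1984.

[4] A. Singh, A. Krause, C. Guestrin, and W. J. Kaiser, "Efficient informative sensing using multiple robots," *Journal of Artificial Intelligence Research*, vol. 34, pp. 707–755, 2009.

[5] K. Gatmiry and M. Gomez-Rodriguez, "Non-submodular function maximization subject to a matroid constraint, with applications," arXiv:1811.07863, 2018.

[6] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," *IEEE Transactions on Control of Network Systems*, vol. 5, no. 4, pp. 1635–1645. arXiv:1706.04082.

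[7] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," *IEEE Transactions on Control of Network Systems*, vol. 6, no. 4, pp. 1334–1343. arXiv:1807.10639.

[8] B. Biggs, J. McMahon, P. Baldoni, and D. J. Stilwell, "Non-submodular maximization via the greedy algorithm and the effects of limited information in multi-agent execution," arXiv:2210.09868, 2022.

[9] O. Karaca, D. Tihanyi, and M. Kamgarpour, "Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid," arXiv:2103.01135, 2021.

[10] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, "A tight linear time (1/2)-approximation for unconstrained submodular maximization," *SIAM Journal on Computing*, vol. 44, no. 5, pp. 1384–1402, 2015.

[11] J. Ward and S. Živný, "Maximizing $k$-submodular functions and beyond," *ACM Transactions on Algorithms*, vol. 12, no. 4, 2016.

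[12] S. Iwata, S. Tanigawa, and Y. Yoshida, "Improved approximation algorithms for $k$-submodular function maximization," arXiv:1502.07406, 2015.

[13] T. Matsuoka and N. Ohsaka, "Maximization of monotone $k$-submodular functions with bounded curvature and non-$k$-submodular functions," in *Asian Conference on Machine Learning*, PMLR 157, pp. 1707–1722, 2021.

[14] I. Bogunovic, J. Zhao, and V. Cevher, "Robust maximization of non-submodular objectives," in *International Conference on Artificial Intelligence and Statistics*, pp. 890–899, PMLR, 2018.

[15] Y. Liu, E. K. P. Chong, and A. Pezeshki, "Improved bounds for the greedy strategy in optimization problems with curvature," arXiv:1705.04195, 2017.
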